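# Sharp Polynomial-Time Limits for χ²-Utility Under Small α-Lift Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an invertible leakage matrix and a small α-lift budget ε, Zamani, Zarrabian, Sadeghi, and Skoglund showed that a binary mechanism built from one singular vector maximizes χ²-utility up to $O(\epsilon^{3/2})$. We determine how much of this gap an efficient algorithm can remove. Fix a rational order $\alpha>1$ with $\alpha\ne2$, assume P ≠ NP, and consider budgets at which the two posteriors of their quadratic surrogate are valid distributions. Let $V_0$ be the surrogate value, $\kappa=|\alpha-2|/3$, and $\tau\asymp\sqrt{\epsilon/p_{\min}}$ the normalized budget, where $p_{\min}$ is the smallest probability of a private symbol. For small $\tau$, their mechanism loses $(2\kappa\tau+O(\tau^2))V_0$ in the worst case. An asymmetric binary mechanism lowers the constant from $2$ to $3/2$, and no polynomial-time algorithm lowers it further. Next, suppose that $p_{\min}$ is arbitrary but the surrogate posteriors change each lift by at most a small $\rho$. For $\alpha>2$, the best polynomial-time approximation ratio is then an explicit constant $2/\alpha-O(\rho)$, while for $\alpha<2$ no constant ratio is achievable. Finally, we construct channels with uniform priors whose $\epsilon^{3/2}$ utility coefficient determines the clique number of a given graph.

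## I. Introduction

An agent holds useful data $Y$ that is correlated with private data $X$. From $Y$ alone, it produces a release $U$. The release should be informative about $Y$, as measured by $\chi^2(Y;U)$, while the α-lift of every output symbol stays below $e^\epsilon$.

In [1], this problem is replaced by a quadratic surrogate and solved with one singular value decomposition. The result is exactly optimal for $\alpha=2$ on an explicit range of budgets. For other orders it is optimal up to $O(\epsilon^{3/2})$, with a constant and a range that depend on $p_{\min}$. This paper asks whether a better efficient design could improve the exponent, the constant, or the dependence on $p_{\min}$.

### A. Related works

The α-lift was introduced in [2]. A heuristic for its trade-off with mutual information is given in [3]. Singular-vector designs under point-wise leakage were developed in [4], following the local approximations of [5]. The closest work is [1], which supplies the model and the guarantee examined here, but no hardness result.

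NP-hardness arises in [6] from an added sparsity constraint on the posteriors. Hardness of approximating optimal channels under local differential privacy is studied in [7]. We add no constraint to the problem of [1].

Our reductions draw on known ideas. Maximizing a norm over a polytope is NP-hard [8] and hard to approximate [10], and two-prover games were applied to quadratic programming in [9]. Lemma 4 is a variant of these results, designed so that its solutions average to zero. Cubic forms on the sphere were connected to the Motzkin–Straus theorem [13] by Nesterov [14]. Our variance bounds use the chord argument behind the Bhatia–Davis inequality [15].

### B. Contributions

All results concern invertible leakage matrices and, unless stated otherwise, $\alpha\ne2$. The lower bounds assume P ≠ NP.

First, for small $\tau$ and valid surrogate posteriors, we confine the optimum to an explicit interval and show that its two ends are NP-hard to tell apart, up to $O(\tau^2)V_0$ (Theorem 1). The worst-case loss of [1] can therefore be reduced by one quarter, to leading order, and by no more.

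Second, we drop the condition on $p_{\min}$ and keep only the directional condition of [1], with a small radius. For $\alpha>2$ we find the exact approximation threshold. It tends to $2/\alpha$ as the radius shrinks, a limit that the mechanism of [1] also reaches. For $\alpha<2$ there is no constant-factor approximation (Theorem 2).

Third, these two theorems use highly non-uniform priors, so we give a separate construction with uniform priors and well-conditioned channels. It shows that neither exponent in the gap $\epsilon^{3/2}p_{\min}^{-1/2}$ can be improved in polynomial time, even far inside the range of [1] (Theorem 3).

## II. System Model and Problem Formulation

Let $X$ and $Y$ each take $K$ values, with full-support marginals and an invertible leakage matrix $P_{X|Y}$. The chain $X-Y-U$ is Markov. For $\epsilon>0$, the design problem is

$$
V=\max_{P_{U|Y}}\chi^2(Y;U)\quad\text{s.t.}\quad
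\Big(\sum_xP_X(x)\Big(\frac{P_{X|U}(x|u)}{P_X(x)}\Big)^{\alpha}\Big)^{1/\alpha}\le e^\epsilon\quad\forall u. \tag{1}
$$

Finitely many outputs suffice [1, Proposition 1]. The order $\alpha>1$ is a fixed rational number. Constants in $O(\cdot)$ depend only on $\alpha$, except where indicated.

Write a posterior of $Y$ as $P_Y(1+g)$. The corresponding posterior of $X$ is $P_X(1+h)$, where $h(x)=\mathbb E[g(Y)\mid X=x]$. Expectations of $g$ and $h$ are taken under $P_Y$ and $P_X$. Define

$$
r^2=\frac{2(e^{\alpha\epsilon}-1)}{\alpha(\alpha-1)},\qquad
\psi(t)=\frac{2\big((1+t)^\alpha-1-\alpha t\big)}{\alpha(\alpha-1)},\quad t\ge-1 .
$$

We call $g$ *feasible* if

$$
\mathbb Eg=0,\qquad g\ge-1,\qquad \mathbb E\psi(h)\le r^2. \tag{2}
$$

By Bayes' rule, a mechanism satisfying (1) is the same as a family of feasible $g_u$ with $\sum_uP_U(u)g_u=0$. Its utility is $\sum_uP_U(u)\,\mathbb Eg_u^2$.

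The function $\psi$ is convex, and it is at least a positive multiple of $\min\{t^2,|t|\}$. Taylor's formula gives $\psi(t)=t^2\phi(t)$, where

$$
\phi(t)=2\int_0^1(1-v)(1+vt)^{\alpha-2}\,dv=1+\varsigma\kappa t+O(t^2)\quad\text{as }t\to0. \tag{3}
$$

Here $\kappa=|\alpha-2|/3$ and $\varsigma=\operatorname{sgn}(\alpha-2)$. For $\alpha>2$, $\phi$ increases from $\phi(-1)=2/\alpha$. For $\alpha<2$, it decreases to $0$.

Let $\sigma^2$ be the maximum of $\mathbb Eg^2/\mathbb Eh^2$ over nonzero $g$ with $\mathbb Eg=0$. Fix a maximizer $g^\star$, scaled so that $\mathbb E(h^\star)^2=r^2$. This is the singular direction of [1], and the surrogate value is $V_0=\mathbb E(g^\star)^2=r^2\sigma^2$. Three parameters describe an instance:

$$
\mu=\|g^\star\|_\infty,\qquad \delta=\|h^\star\|_\infty,\qquad \tau=r/\sqrt{p_{\min}},
$$

where $p_{\min}=\min_xP_X(x)$. We always have $\delta\le\tau$. The surrogate posteriors $P_Y(1\pm g^\star)$ are valid exactly when $\mu\le1$. The *loss* of a mechanism is $(V-\chi^2(Y;U))/V_0$.

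**Remark 1.** Theorem 1 of [1] has two hypotheses. The directional one, $\epsilon\le\epsilon_{\rm dir}(\rho)$, says exactly that $\mu\le1$ and $\delta\le\rho$. The other, $\epsilon\le\epsilon_{\rm rem}$, amounts to bounding $\tau$ by a constant when $\alpha>2$. When $\alpha<2$, it bounds $\tau/\sqrt{p_{\min}}$ by a constant.

**Remark 2.** An algorithm receives rational $P_{XY}$ and $r^2$ and returns a rational channel satisfying (1). If the dominant singular value is repeated, $g^\star$ is selected by a fixed polynomial-time rule. The utility of a given channel and the value $V_0$ can be computed efficiently to any precision. Hence, if $V/V_0\le A$ is NP-hard to distinguish from $V/V_0\ge B$ for constants $A<B$, no polynomial-time algorithm guarantees a constant loss below $B-A$, or a constant ratio above $A/B$, unless P = NP.

## III. Main Results

We begin with achievability. Let $t_\pm$ be the largest $t$ for which $\pm tg^\star$ is feasible. The *asymmetric mechanism* releases $t_+g^\star$ with probability $t_-/(t_++t_-)$, and $-t_-g^\star$ otherwise. Its utility is

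$$V_{\rm b}=t_+t_-V_0 .$$

It is found by two bisections. Shrinking it slightly and rounding gives an exactly feasible rational channel at an arbitrarily small cost. The best symmetric mechanism along $g^\star$, used in [1, Lemma 3], has utility $\min\{t_+,t_-\}^2V_0$.

For $\rho\in(0,1)$, let $\theta(\rho)\in(0,1)$ be the unique solution of $\psi(\varsigma\theta\rho)=\rho^2$. It is continuous in $\rho$, and (3) gives

$$\theta(\rho)=1-\tfrac12\kappa\rho+O(\rho^2). \tag{4}$$

**Lemma 1 (Achievability).** *There is $\rho_0\in(0,1)$, depending only on $\alpha$, such that $\mu\le1$ and $\delta\le\rho\le\rho_0$ imply $t_\pm\ge\theta(\rho)$ and $V_{\rm b}\ge\theta(\rho)V_0$.*

*Proof.* For $t\le1$, monotonicity of $\phi$ gives $\mathbb E\psi(\pm th^\star)\le t^2r^2\phi(\varsigma t\rho)$. The right side equals $r^2$ at $t=\theta(\rho)$, so $t_\pm\ge\theta(\rho)$. This finishes the proof if either scale is at least one.

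Otherwise both privacy constraints are tight, since $\mu\le1$. Put $m_3=\mathbb E(h^\star)^3/r^2\in[-\rho,\rho]$. By (3) and (4), $t_\pm^{-2}=1\pm\varsigma\kappa m_3+O(\rho^2)$. Thus $t_+t_-=1-O(\rho^2)$, which exceeds $\theta(\rho)$ for small $\rho$. ∎

**Lemma 2 (Outer bounds).** *For small $\tau$, we have $V\le(1+\kappa\tau+O(\tau^2))V_0$. If $\alpha>2$, then $V\le\frac\alpha2V_0$ at every budget.*

*Proof.* Every feasible $g$ satisfies $\mathbb Eg^2\le\sigma^2\mathbb Eh^2\le V_0/\min_x\phi(h(x))$. For $\alpha>2$, use $\phi\ge2/\alpha$. For the first claim, (2) gives $\psi(h(x))\le\tau^2$ for every $x$. Hence $|h(x)|\le\tau+O(\tau^2)$, and (3) applies. ∎

### A. Constructing hard instances

We first show that a geometric variance problem can be realized by a leakage matrix, with a prescribed singular direction.

Let $\mathcal Q=\{z'\in\mathbb R^d:\langle c_k,z'\rangle\ge-1\ \forall k\}$ be a bounded polytope with rational $c_k$. Take rationals $b,w>0$ and $s\ge1$ with $sb<1$. For $z=(z_0,z')$, put $w_0=b^{-2}$, $w_1=\dots=w_d=w$, and $\|z\|_w^2=\sum_iw_iz_i^2$. Define

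$$
\mathcal C=\{(sb\lambda,z'):|\lambda|\le1,\ z'\in(1-|\lambda|)\mathcal Q\},
$$

$$
\mathcal F=\Big\{z\in\mathcal C:\ z\ge-1,\ \sum_iw_i\psi(z_i)\le1\Big\}.
$$

Since $\mathcal Q$ is bounded, $\mathcal C$ is described by the inequalities $\langle c_k,z'\rangle\pm z_0/(sb)\ge-1$. We relabel them as $\langle a_k,z\rangle\ge-1$ for $k=1,\dots,m$. Let $\mathrm{val}$ be the supremum of $\mathbb E\|Z\|_w^2$ over finitely supported, mean-zero random vectors $Z$ in $\mathcal F$.

**Lemma 3 (Realization).** *Given these data and a rational $\eta\in(0,1/4)$, one can construct in polynomial time an instance of (1), with a simple dominant singular value, such that:*

1. *$\mu\le1/s$, $\delta\le(1+\eta)b$, and $\tau^2=\max\{b^2,1/w\}$;*
2. *$|V/V_0-\mathrm{val}|\le5\eta(1+\mathrm{val})$;*
3. *some private symbol $x$ has $P_X(x)=r^2/b^2$ and $|h^\star(x)|\ge(1-\eta)b$.*

*Proof.* Let $R\ge2$ be an integer bounding $d$, $m$, $s$, $1/\eta$, $1/(1-sb)$, and all $|a_{ki}|$, $w_i$, $1/w_i$. In this proof, $O(\cdot)$ may hide a fixed power of $R$. Set $\zeta=R^{-C'}$ for a sufficiently large integer $C'=C'(\alpha)$, so $\zeta$ has polynomial bit length. Put $r=\zeta^3$ and $\tilde a_k=a_k/(1+\eta)$.

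*1) The joint distribution.* Both alphabets consist of $0,\dots,d$, the symbols $1',\dots,m'$, and one symbol $*$. Set

$$
P_Y(0)=(1+\eta)\zeta w_0,\qquad P_Y(i)=\zeta w_i\ \ (1\le i\le d),\qquad P_Y(k')=\zeta^2,
$$

and give the remaining mass to $*$. With $\tilde a_{ky}=0$ for $y\notin\{0,\dots,d\}$, define

$$
\begin{aligned}
P_{XY}(i,y)&=r^2w_i\,\mathbf 1\{y=i\},\qquad 0\le i\le d,\\
P_{XY}(k',y)&=\frac1{4m}\Big(P_Y(y)+\zeta^2\big(\mathbf 1\{y=k'\}-\tilde a_{ky}\big)\Big).
\end{aligned}
$$

These entries are nonnegative and sum to at most $P_Y(y)/2$ in column $y$. Row $*$ receives the remainder. Thus $P_X(i)=r^2w_i$, $P_X(k')=(1+O(\zeta^2))/(4m)$, and $P_X(*)\ge1/2$. This gives the stated value of $\tau$.

*2) Coordinates.* For $g$ with $\mathbb Eg=0$, put $z_i=g(i)$ and $f_k=g(k')-\langle\tilde a_k,z\rangle$. The pair $(z,f)$ is arbitrary and determines $g$ linearly, with $g(*)=O(\zeta)(\|z\|_2+\|f\|_2)$. Direct substitution gives

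$$
h(i)=z_i,\qquad h(k')=\frac{\zeta^2f_k}{4mP_X(k')}, \tag{5}
$$

$$
\mathbb Eg^2=\zeta\big(\|z\|_w^2+\eta w_0z_0^2\big)+O(\zeta^2)\big(\|z\|_2^2+\|f\|_2^2\big). \tag{6}
$$

The last term of (6) is nonnegative. The value $h(*)$ is fixed by $\mathbb Eh=0$, and it is $O(r^2)\|z\|_2$ when $f=0$.

Every null vector of $P_{X|Y}$ sums to zero, so it has the form $P_Yg$ with $\mathbb Eg=0$ and $h=0$. By (5), it vanishes. Hence $P_{X|Y}$ is invertible.

*3) The singular direction.* If $\mathbb Eh^2=r^2$, then (5) gives $\|z\|_w\le1$ and $f=O(\zeta)$. Consequently,

$$\mathbb Eg^2\le\zeta\big(1+\eta w_0z_0^2+O(\zeta)\big).$$

The choice $z=b\mathbf e_0$, $f=0$ has $\mathbb Eh^2=r^2(1+O(r^2))$ and $\mathbb Eg^2\ge\zeta(1+\eta)$. Therefore $V_0=\zeta(1+\eta+O(\zeta))$, and every maximizer has $w_0z_0^2\ge1-O(\zeta)$. It follows that

$$z=\pm b\mathbf e_0+O(\sqrt\zeta).$$

No maximizer has $z_0=0$, so the dominant singular value is simple.

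The values $h^\star(k')$ and $h^\star(*)$ are $O(\zeta^3)$. This proves item 3 and the bound on $\delta$. Since $\pm sb\mathbf e_0\in\mathcal C$, we have $|g^\star(k')|\le1/(s(1+\eta))+O(\sqrt\zeta)$. All other values of $g^\star$ are at most $b+O(\sqrt\zeta)$ in magnitude. Hence $\mu\le1/s$.

*4) The optimal value.* Let $g$ be feasible. By (2) and (5),

$$z\ge-1,\qquad \sum_iw_i\psi(z_i)\le1,\qquad z=O(1),\qquad f=O(\zeta).$$

The condition $g(k')\ge-1$ then gives $\langle a_k,z\rangle\ge-(1+2\eta)$. By convexity of $\psi$, we have $z/(1+2\eta)\in\mathcal F$. Averaging (6) over the outputs yields

$$V/V_0\le(1+2\eta)^2\,\mathrm{val}+O(\zeta).$$

Conversely, given a mean-zero $Z$ in $\mathcal F$, release the posterior with $z=(1-\eta)Z$ and $f=0$. These posteriors average to the prior and satisfy $g\ge-1$. Also, $\mathbb E\psi(h)\le(1-\eta)r^2+O(r^4)\le r^2$. By (6),

$$V/V_0\ge\frac{(1-\eta)^2}{1+2\eta}\,\mathrm{val}\ge(1-4\eta)\,\mathrm{val}.$$

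This proves item 2. ∎

Our source of hardness is Label Cover. An instance is a bipartite graph on $\mathcal A\cup\mathcal B$, in which all vertices of $\mathcal A$ have the same positive degree, with a map $\pi_e:[L]\to[L]$ on each edge. A labeling $\ell$ satisfies the edge $e=v\bar v$, where $v\in\mathcal A$, if $\pi_e(\ell(v))=\ell(\bar v)$. By [11], [12], for every $\nu>0$ there is a constant $L$ for which the following cases are NP-hard to distinguish: some labeling satisfies all edges (YES), or every labeling satisfies at most a $\nu$ fraction of them (NO).

For $u\in[N]$, write $\bar{\mathbf e}_u=\mathbf e_u-\mathbf 1/N$. These $N$ vectors sum to zero.

**Lemma 4 (A hard polytope).** *For every $\eta\in(0,1)$, there is an integer $N\ge1/\eta$ such that the following problem is NP-hard. The input is a perfect square $n$ and a bounded polytope $\mathcal P\subset\mathbb R^{D\times N}$, given by rational inequalities and containing $0$ in its interior. One must distinguish:*

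- *YES: some $S\subset[D]$ with $|S|=n$ has $\mathbf 1_S\otimes\bar{\mathbf e}_u\in\mathcal P$ for all $u\in[N]$;*
- *NO: $\|p\|_2^2\le\eta n$ for all $p\in\mathcal P$.*

*Proof.* Put $\beta=\eta/6$, choose $\nu<\beta^2/4$, and take $N\ge2L/\beta$. By using disjoint copies of the graph, assume that $n=|\mathcal A|$ is a square. Let $D=nL$ and write $p=(p_v)_{v\in\mathcal A}$ with $p_v\in\mathbb R^{L\times N}$. For an edge $e$ at $v$, set

$$p_e(l',j)=\sum_{l:\pi_e(l)=l'}p_v(l,j).$$

Define $\mathcal P$ by the entrywise conditions and norms

$$
p\ge-1/N,\qquad\|p_v\|_1\le2,\qquad\|p_e-p_{e'}\|_\infty\le1/N,
$$

where the last condition applies to edges sharing an endpoint in $\mathcal B$. Since $L$ and $N$ are constants, these are polynomially many linear inequalities. A labeling satisfying all edges gives the YES case, with $S=\{(v,\ell(v)):v\in\mathcal A\}$.

Suppose instead that some $p\in\mathcal P$ has $\|p\|_2^2>6\beta n$. Call $v$ *heavy* if $p_v$ has an entry at least $\beta$. Heavy vertices have $\|p_v\|_2^2\le4$, and all others have $\|p_v\|_2^2\le2\beta$. Thus more than $\beta n$ vertices are heavy. Label each heavy $v$ by the row $\ell(v)$ of such an entry.

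For each non-isolated $\bar v\in\mathcal B$, fix an incident edge $e'$. List the rows of $p_{e'}$ that contain an entry at least $\beta/2$. There are at most $4/\beta$ of them. If $e=v\bar v$ and $v$ is heavy, then row $\pi_e(\ell(v))$ of $p_{e'}$ has an entry at least

$$\beta-(L-1)/N-1/N\ge\beta/2,$$

so that row is listed. Choosing labels uniformly from the nonempty lists satisfies an expected fraction of at least $\beta^2/4>\nu$ of the edges. This is impossible in a NO instance. ∎

### B. The sharp constant in the gap

**Theorem 1 (Sharp gap).** *There are $\tau_0,C>0$, depending only on $\alpha$, with the following properties. Fix rationals $0<\rho\le\tau\le\tau_0$, and consider the instances with normalized budget $\tau$, $\mu\le1$, and $\delta\le\rho$.*

*(a) Every such instance satisfies*

$$
1-\tfrac12\kappa\rho-C\tau^2\le\frac{V_{\rm b}}{V_0}\le\frac V{V_0}\le1+\kappa\tau+C\tau^2 .
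$$

*(b) Among these instances, it is NP-hard to distinguish*

$$
\frac V{V_0}\le1-\tfrac12\kappa\rho+C\tau^2\qquad\text{from}\qquad\frac V{V_0}\ge1+\kappa\tau-C\tau^2 .
$$

*(c) Fix a rational $s\ge1$, and let $\tau$ be small enough in terms of $\alpha$ and $s$. Among the instances with normalized budget $\tau$ and $\mu\le1/s$, it is NP-hard to distinguish*

$$
\frac V{V_0}\le1+\frac{s^2-1}{s^2+1}\,\kappa\tau+C\tau^2\qquad\text{from}\qquad\frac V{V_0}\ge1+\kappa\tau-C\tau^2 .
$$

*Proof.* Part (a) follows from Lemmas 1 and 2 and (4). We prove (b) and (c) with one construction. Its good posteriors spend nearly all of the budget on one private symbol, and can spend the small remainder usefully only in the YES case.

*1) The polytope.* Apply Lemma 4 with $\eta=\tau^2$. Choose a rational $\beta>0$ such that $\xi=\beta^2/4$ lies in $[\kappa\tau,2\kappa\tau]$. The simplex

$$\mathcal S=\Big\{p'\in\mathbb R^N:\ p'\ge-1/N,\ \sum_jp'_j\le1/N\Big\}$$

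contains every $\bar{\mathbf e}_u$, and its vertices have squared norm at most $1+1/N$. Set

$$
\mathcal Q_0=\big\{\big((1-\xi)p',\ \beta p/\sqrt n\big):\ p'\in\mathcal S,\ p\in\mathcal P\big\}.
$$

Apply Lemma 3 with $\mathcal Q=-\varsigma\tau\mathcal Q_0$, $w=\tau^{-2}$, and $\eta=\tau^2$. For (b), take $s=1$ and $b=(1-\tau^2)\rho$. For (c), take $b=\tau^2$.

The resulting instances belong to the required classes. Since $|V/V_0-\mathrm{val}|=O(\tau^2)$, it remains to estimate $\mathrm{val}$. For $z=(z_0,-\varsigma\tau q)$ with $\|q\|_2\le2$, expansion (3) gives

$$
\sum_iw_i\psi(z_i)=b^{-2}\psi(z_0)+\|q\|_2^2-\kappa\tau\sum_iq_i^3+O(\tau^2). \tag{7}
$$

*2) The YES case.* The points

$$q_u=\big((1-\xi)\bar{\mathbf e}_u,\ \beta\,\mathbf 1_S\otimes\bar{\mathbf e}_u/\sqrt n\big)$$

belong to $\mathcal Q_0$ and sum to zero. Their common squared norm is $(1+\xi)^2(1-1/N)\ge1+\kappa\tau$.

The unit vector $\hat q_u=q_u/\|q_u\|_2$ has one entry equal to $1-O(\tau)$. Its other entries therefore have total squared norm $O(\tau)$, so $\sum_i\hat q_{u,i}^3=1-O(\tau)$. By (7), the points $(0,-\varsigma\tau\gamma\hat q_u)$ lie in $\mathcal F$ for some $\gamma>0$ with

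$$1+\kappa\tau-O(\tau^2)\le\gamma^2\le1+\kappa\tau.$$

Mixing them uniformly gives $\mathrm{val}\ge1+\kappa\tau-O(\tau^2)$.

*3) The NO case in (b).* For small $\tau$, every $q\in\mathcal Q_0$ satisfies

$$
\|q\|_2^2\le(1-\xi)^2(1+\tau^2)+4\xi\tau^2\le1-\xi. \tag{8}
$$

Write $\theta=\theta(b)$. By (4), $1-\xi\le\theta$. For $z\in\mathcal F$, put $t=\varsigma z_0/b$. Membership in $\mathcal C$ gives $t\ge-1$, and $\psi(z_0)\le b^2$ gives $t\le\theta$. Moreover,

$$
\|z\|_w^2\le t^2+(1-|t|)^2\theta\le\theta-(1-\theta)t+(1-\theta)^2 .
$$

For the second inequality, the middle expression is convex on $[-1,0]$ and on $[0,\theta]$. It thus suffices to check $t=-1,0,\theta$, where the inequality is immediate.

Since $t$ has mean zero, we obtain

$$\mathrm{val}\le\theta+(1-\theta)^2=1-\tfrac12\kappa\rho+O(\tau^2).$$

*4) The NO case in (c).* Let $z=(sb\lambda,-\varsigma\tau q)\in\mathcal F$. By (8), $\|q\|_2\le1-|\lambda|$.

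If $|\lambda|\le2/(1+s^2)$, then $\|z\|_w^2\le s^2\lambda^2+(1-|\lambda|)^2\le1$.

Otherwise, $\sum_iq_i^3\le\|q\|_2\le(s^2-1)/(s^2+1)$. Also, $\psi(z_0)\le b^2$ and $b=\tau^2$ give $b^{-2}\psi(z_0)=(z_0/b)^2+O(\tau^2)$. Hence (7) yields

$$\|z\|_w^2\le1+\frac{s^2-1}{s^2+1}\,\kappa\tau+O(\tau^2).$$

This proves (c). ∎

**Corollary 1.** *Over the instances with $\mu\le1$ and a given small rational $\tau$, the best symmetric mechanism along $g^\star$ has worst-case loss $2\kappa\tau+O(\tau^2)$. The asymmetric mechanism has worst-case loss at most $\frac32\kappa\tau+O(\tau^2)$. Unless P = NP, every polynomial-time algorithm has worst-case loss at least $\frac32\kappa\tau-O(\tau^2)$.*

*Proof.* Take $\rho=\tau$. The last two claims follow from Theorem 1 and Remark 2. The symmetric mechanism achieves at least $\theta(\tau)^2V_0$ by Lemma 1, so Lemma 2 bounds its loss from above. On the YES instances of part (b), item 3 of Lemma 3 forces $\min\{t_+,t_-\}\le\theta(b)/(1-\tau^2)$. This gives the matching lower bound. ∎

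For $\alpha>2$, the hard instances satisfy both hypotheses in Remark 1. For $\alpha<2$, they lie in the range of Theorem 1(a) but outside the smaller range of [1]; Theorem 3 covers that smaller range. Part (c) shows that a loss of order $\tau$ persists under any fixed safety margin on $\mu$.

### C. Removing the dependence on $p_{\min}$

We now impose no condition on $\tau$.

**Theorem 2 (Approximation threshold).** *Fix $0<\rho\le\rho_0$ and $\gamma>0$, and consider the instances with $\mu\le1$ and $\delta\le\rho$.*

*(a) If $\alpha>2$, then $\theta(\rho)V_0\le V_{\rm b}\le V\le\frac\alpha2V_0$. It is NP-hard to distinguish $V\le(\theta(\rho)+\gamma)V_0$ from $V\ge(\frac\alpha2-\gamma)V_0$. Unless P = NP, the supremum of the polynomial-time approximation ratios on this class is therefore exactly*

$$\frac{2\theta(\rho)}{\alpha}.$$

*(b) Fix $s\ge1$ and $M>1$, with $M<\alpha/2$ if $\alpha>2$ and $M$ arbitrary if $\alpha<2$. Even when $\mu\le1/s$, it is NP-hard to distinguish $V\le(1+\gamma)V_0$ from $V\ge MV_0$.*

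*Proof.* The inequalities in (a) are Lemmas 1 and 2. We may assume that $s$ is rational.

*1) Parameters.* If $\alpha>2$, put $t=-1$, so that $1/\phi(t)=\alpha/2$. If $\alpha<2$, choose a positive integer $t$ with $1/\phi(t)>M$. Choose a rational $\bar w$ slightly below $1/\psi(t)$. Then $\bar wt^2$ is as close to $1/\phi(t)$ as we wish.

For (a), take $s=1$ and a rational $b$ slightly below $\rho$. For (b), take a sufficiently small rational $b$. Finally, choose $\eta$ small in terms of these constants. Apply Lemma 4, and then Lemma 3 with $\mathcal Q=t\mathcal P$ and $w=\bar w/n$.

*2) The YES case.* The points $(0,t\mathbf 1_S\otimes\bar{\mathbf e}_u)$ lie in $\mathcal C$ and average to zero. For large $N$, their entries are at least $-1$. Their privacy cost is

$$
\bar w\big[\psi(t(1-1/N))+(N-1)\psi(-t/N)\big]\le\bar w\psi(t)+O(\bar wt^2/N)\le1 .
$$

Hence they lie in $\mathcal F$, and $\mathrm{val}\ge\bar wt^2(1-1/N)$.

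*3) The NO case.* Every $z\in\mathcal F$ satisfies $\|z\|_w^2\le(z_0/b)^2+\bar wt^2\eta$.

In (a), the variable $Z_0/b$ has mean zero and lies in $[-1,\theta(b)]$. Taking the expectation of $(Z_0/b+1)(\theta(b)-Z_0/b)\ge0$ gives $\mathbb E(Z_0/b)^2\le\theta(b)$.

In (b), the constraint $\psi(z_0)\le b^2$ gives $(z_0/b)^2\le1+O(b)$.

Both hardness claims now follow from Lemma 3 and the continuity of $\theta$. The exact ratio follows from Remark 2. ∎

For $\alpha>2$, the symmetric mechanism of [1] has ratio at least $2\theta(\rho)^2/\alpha$ by Lemmas 1 and 2. It is thus an asymptotically optimal approximation algorithm as $\rho\to0$. For $\alpha<2$, part (b) excludes every constant ratio.

### D. Uniform priors and vanishing budgets

The preceding reductions rely on the nonnegativity of the posteriors. In the next construction that constraint is inactive, and the hardness comes from the cubic term of the α-lift alone.

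**Theorem 3 (The $\epsilon^{3/2}$ coefficient).** *Let $G$ be a graph with $n$ vertices, at least one edge, and clique number $\omega$. For every $K\ge2n(n-1)$, one can construct in time polynomial in $K$ a symmetric $K\times K$ leakage matrix with uniform priors and $\sigma<3$. For all $\tau$ below a constant depending only on $\alpha$, it has $\mu\le3\tau$ and*

$$
\frac V{V_0}=1+\kappa\Lambda\tau+O(n^2\tau^2),\qquad
\Lambda=\frac1{n-1}\sqrt{\frac23\Big(1-\frac1\omega\Big)} . \tag{9}
$$

*Fix $\gamma>0$. Unless P = NP, no polynomial-time algorithm guarantees loss at most $K^{-\gamma}\tau$ on these instances with $\tau\le K^{-2}$. Nor does any guarantee $V-\chi^2(Y;U)\le2^{\mathrm{poly}(K)}\epsilon^{3/2+\gamma}$ on them.*

*Proof.* Put $K_0=2n(n-1)$ and $T(z)=\sum_xz_x^3$.

*1) A subspace encoding the graph.* Index $K_0$ coordinates by $(i,j,s_1,s_2)$, with $i<j$ and $s_1,s_2\in\{\pm1\}$. Let $\mathcal E$ consist of the vectors

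$$z(i,j,s_1,s_2)=s_1a_i+s_2a_j+s_1s_2b_{ij},$$

where $a\in\mathbb R^n$, and $b_{ij}=0$ unless $ij$ is an edge. Summing over the signs shows that $\mathcal E\perp\mathbf 1$ and

$$
\|z\|_2^2=4(n-1)\|a\|_2^2+4\|b\|_2^2,\qquad T(z)=24\sum_{ij\in G}a_ia_jb_{ij}.
$$

The Motzkin–Straus theorem [13] states that $\sum_{ij\in G}p_ip_j$ has maximum $\frac12(1-1/\omega)$ over probability vectors $p$. By Cauchy–Schwarz, the maximum of $T$ for given norms of $a$ and $b$ is

$$24\|a\|_2^2\|b\|_2\sqrt{\tfrac12(1-1/\omega)}.$$

On the unit sphere of $\mathcal E$, this is largest when $4\|b\|_2^2=1/3$. There it equals $\Lambda$.

*2) The channel.* Let $\Pi$ be the rational orthogonal projector onto $\mathcal E$, and let $J=\mathbf 1\mathbf 1^T/K_0$. Take uniform $P_Y$ and

$$
P_{X|Y}=B=\Big(\tfrac12(I+J)-\tfrac1{2K_0}\Pi\Big)\oplus I_{K-K_0}.
$$

Since $|\Pi_{xy}|\le1$ and $\Pi\mathbf 1=0$, this matrix is doubly stochastic. Its eigenvalue on $\mathcal E$ is $1/\sigma=\frac12(1-1/K_0)$, and all other eigenvalues are $1/2$ or $1$. Thus $\sigma<3$, $g^\star=\sigma h^\star$, and $\mu\le3\tau$.

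*3) Upper bound.* Write $h=Bg=\tau z$, and let $z_\perp$ be the component of $z$ orthogonal to $\mathcal E$. As in Lemma 2, feasibility gives $\|z\|_2\le1+O(\tau)$. For $\|z\|_2\le2$,

$$
\mathbb E\psi(h)/r^2=\|z\|_2^2+\varsigma\kappa\tau T(z)+O(\tau^2). \tag{10}
$$

For feasible $g$, we also have $|T(z)|\le\Lambda+O(\tau+\|z_\perp\|_2)$. Therefore

$$
\begin{aligned}
\frac{\mathbb Eg^2}{V_0}&=\frac{\|B^{-1}z\|_2^2}{\sigma^2}\le\|z\|_2^2-\frac{\|z_\perp\|_2^2}{K_0}\\
&\le1+\kappa\Lambda\tau+O(\tau^2+\tau\|z_\perp\|_2)-\frac{\|z_\perp\|_2^2}{K_0}\\
&\le1+\kappa\Lambda\tau+O(K_0\tau^2).
\end{aligned}
$$

*4) Lower bound.* Choose a unit vector $z\in\mathcal E$ with $T(z)=-\varsigma\Lambda$. For independent uniform signs $\varepsilon_i$, replace $a_i$ by $\varepsilon_ia_i$ and $b_{ij}$ by $\varepsilon_i\varepsilon_jb_{ij}$. This preserves $\mathcal E$, the norm, and $T$, and the resulting random vector has mean zero.

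By (10), scaling it to squared norm $1+\kappa\Lambda\tau-O(\tau^2)$ satisfies the privacy constraint. The posteriors are valid because $\|g\|_\infty\le6\tau$. This proves (9).

*5) Hardness.* Assume $\gamma\le1$, and take $K=n^{\lceil4/\gamma\rceil}$ and $\tau\le K^{-2}$. The values of $\Lambda$ for consecutive clique numbers differ by at least $1/(3n^3)$. A loss of $K^{-\gamma}\tau$ and the remainder in (9) together amount to $O(n^{-4}\tau)$. For large $n$, the utility of the returned channel therefore determines $\omega$, which is NP-hard to compute.

For the last claim, note that $\tau V_0\ge r^3$ and $\epsilon=O(r^2)$. Choosing $\tau=2^{-\mathrm{poly}(K)}$ small enough reduces that guarantee to the first one. ∎

For large $K$, these budgets satisfy both hypotheses of [1] for every $\alpha\ne2$. Since $p_{\min}=1/K$, both exponents in $\tau V_0=\Theta(\sigma^2\epsilon^{3/2}p_{\min}^{-1/2})$ are optimal for polynomial-time design.

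**Remark 3 (Mutual information).** The same channels apply to the utility $I(Y;U)$ used in [3], [4]. Expanding $(1+g)\log(1+g)$ shows that an output contributes

$$
\frac{\|B^{-1}z\|_2^2}{\sigma^2}-\frac{\sigma\tau}3T(z)+O(\tau\|z_\perp\|_2+\tau^2)
$$

to $2I(Y;U)/V_0$. Steps 3 and 4, now with $T(z)=-\Lambda$ in Step 4, give

$$\frac{2\max I(Y;U)}{V_0}=1+\frac{\sigma+\alpha-2}{3}\Lambda\tau+O(n^2\tau^2).$$

Since $\sigma>2$, Step 5 applies for every $\alpha>1$, including $\alpha=2$.

**Remark 4 (Rényi privacy).** Constraint (1) is equivalent to $D_\alpha(P_{X|U=u}\|P_X)\le\alpha\epsilon/(\alpha-1)$ [1, Remark 2]. All our results therefore hold for point-wise Rényi privacy after this change of budget.

### E. Examples

**Example 1 (Medical disclosure).** In [1, Example 1], with $\alpha=3$ and $\epsilon=0.02$, the surrogate value is $V_0\approx0.0803$. The two scales solve $t^2(1\pm0.0686\,t)=1$ and are approximately $0.968$ and $1.038$. Both give valid posteriors. The symmetric mechanism achieves $0.0753$, while $V_{\rm b}\approx0.0807$.

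**Example 2 (Quaternary symmetric channel).** Let $G$ be a single edge and $K=4$. The channel of Theorem 3 has diagonal entries $17/32$ and off-diagonal entries $5/32$. Formula (9) becomes $V/V_0=1+\kappa\tau/\sqrt3+O(\tau^2)$. Thus $V-V_0=\Theta(\epsilon^{3/2})$ already on four symbols, with no complexity assumption.

## IV. Conclusion

For $\alpha\ne2$, and unless P = NP, the $\epsilon^{3/2}$ gap of the singular-vector design cannot be removed efficiently. When the surrogate posteriors are valid and $\tau$ is small, the optimal worst-case loss is $\frac32\kappa\tau+O(\tau^2)$, attained by an asymmetric binary mechanism. Under the directional condition alone, with small radius $\rho$, the same mechanism attains the optimal ratio $2\theta(\rho)/\alpha$ for $\alpha>2$. For $\alpha<2$, no constant ratio is achievable.

We have not determined the best constant under a fixed margin $\mu\le1/s$ with $s>1$. For uniform priors, Theorem 3 also leaves room for improvements by a factor $K^{o(1)}$.

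## References

[1] A. Zamani, M. A. Zarrabian, P. Sadeghi, and M. Skoglund, "On privacy mechanism design under a bounded α-lift leakage constraint with χ²-utility," arXiv:2610.13685, 2026.

[2] N. Ding, M. A. Zarrabian, and P. Sadeghi, "α-information-theoretic privacy watchdog and optimal privatization scheme," in *Proc. IEEE ISIT*, 2021.

[3] M. A. Zarrabian and P. Sadeghi, "Privacy-utility tradeoff based on α-lift," arXiv:2406.06990, 2024.

[4] A. Zamani, T. J. Oechtering, and M. Skoglund, "A design framework for strongly χ²-private data disclosure," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021.

[5] S. Borade and L. Zheng, "Euclidean information theory," in *Proc. Int. Zurich Seminar on Communications*, 2008.

[6] A. Zamani, S. Daei, P. Sadeghi, and M. Skoglund, "Sparse point-wise privacy leakage: Mechanism design and fundamental limits," arXiv:2601.07523, 2026.

[7] "Structure and complexity of optimal locally private channels for M-ary hypothesis testing," arXiv:2612.28090, 2026.

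[8] H. L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen, "Computational complexity of norm-maximization," *Combinatorica*, vol. 10, 1990.

[9] M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Math. Programming*, vol. 69, 1995.

[10] A. Brieden, "Geometric optimization problems likely not contained in APX," *Discrete Comput. Geom.*, vol. 28, 2002.

[11] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[12] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[13] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[14] Yu. Nesterov, "Random walk in a simplex and quadratic optimization over convex polytopes," CORE Discussion Paper 2003/71, 2003.

[15] R. Bhatia and C. Davis, "A better bound on the variance," *Amer. Math. Monthly*, vol. 107, 2000.
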